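\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Scrambled STOne Transform: Exact Previews and Order-Optimal Recovery from Every Measurement Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The STOne transform lets a single-pixel camera turn any $n^2$ consecutive measurements into an $n\times n$ preview, for every power of two $n$. The same data are meant to support compressive recovery, but the preview theorem gives no guarantee of this. We construct a $D\times D$ Hadamard matrix with an $O(D\log D)$ transform that has the same exact previews, and in which every window of $O(k\log D)$ consecutive rows is a restricted isometry of order $k$ in the Haar and pixel bases. For $k=D^\alpha$ with $0<\alpha<1$, this count is optimal among all matrices. It is smaller by a factor of order $\log D$ than the best bound for randomly subsampled Hadamard matrices, and we show that the original transform needs that extra factor. The new previews also have subgaussian pixel errors, and can be formed on any quadtree grid chosen after acquisition.
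\end{abstract}

\section{Introduction}

A compressive camera has two uses for its data. It needs a rough picture immediately, and it needs a detailed picture once there is time to solve a recovery problem. The first use calls for measurements with rigid algebraic structure. The second calls for measurements that behave like independent random ones.

Goldstein, Xu, Kelly and Baraniuk \cite{stone} met the first need with the Sum-To-One (STOne) transform. Their main theorem shows that, in a suitable row order, any $n^2$ consecutive measurements yield an $n\times n$ preview through one fast orthogonal transform. For the second need they appeal to the general theory of subsampled orthogonal matrices. For an image with $D$ pixels and $k$ nonzero coefficients, that theory now asks for $O(k\log(2k)\log(2D/k))$ measurements \cite{BIK}. At polynomial sparsity this is $k\log^2D$, while a matrix of independent signs needs only $k\log D$.

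We show that exact previews are compatible with the smaller count. The construction inserts an independent random rearrangement of the image quadtree at every branch of the fast STOne algorithm. The resulting matrix has the following properties.
\begin{enumerate}
\item It has entries $\pm1$, orthogonal rows and an $O(D\log D)$ algorithm, and it satisfies the preview theorem of \cite{stone} at every power-of-two resolution (Theorems \ref{thm:had} and \ref{thm:preview}).
\item Preview pixels have the mean and variance found in \cite{stone}, and their errors are in addition subgaussian (Theorem \ref{thm:stat}).
\item With high probability, \emph{every} window of $O(k\log D)$ consecutive rows is a restricted isometry of order $k$, for all $k$ at once (Theorem \ref{thm:rip}).
\end{enumerate}
The third property is our main result. It fails for the original transform, whose windows of length $c_\alpha k\log^2D$ typically annihilate a $k$-sparse image when $k=D^\alpha$ (Theorem \ref{thm:lower}). It also frees the preview from the uniform grid: one window gives well-conditioned previews on all quadtree partitions with $k$ cells (Corollary \ref{cor:fov}).

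\subsection{Structure of this Paper}
Section II reviews previews, restricted isometries and earlier work. Section III builds the transform, and Section IV studies the error of its previews. The main theorem is proved in Section V. Section VI gives the lower bound for the unscrambled transform, and Section VII gives two applications.

\section{Background}

\subsection{Previews from a Single Pixel Camera}
A single-pixel camera \cite{spc} records inner products of an $N\times N$ image with patterns of signs. Throughout, $D=N^2=4^K$ with $K\ge1$. The patterns are the rows of a $D\times D$ matrix $T$, displayed cyclically at times $t=0,\dots,D-1$. A \emph{window} $W$ of length $M\le D$ is a set of $M$ consecutive times modulo $D$, and $T_W$ is the corresponding submatrix.

For $n=2^j$, let $P_j$ enlarge an $n\times n$ image to full size by repeating each pixel over a square patch. Given data $b$, a \emph{preview} is a least squares solution of
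\begin{equation}\label{eq:preview}
T_WP_ju=b.
\end{equation}
The STOne matrix is a Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. Theorem 2 of \cite{stone} solves \eqref{eq:preview} for this matrix in closed form. Theorem 3 of \cite{stone} shows that each preview pixel is an unbiased estimate of its patch mean, with variance equal to the average patch variance.

\subsection{Restricted Isometries}
A matrix $\Phi$ has the restricted isometry property (RIP) of order $k$ and constant $\delta$ if $|\|\Phi x\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for every $x$ with at most $k$ nonzero coefficients in a given orthonormal basis. RIP of order $2k$ with constant $1/3$ guarantees stable recovery by $\ell_1$ minimization \cite{candes}. It requires $\Omega(k\log(D/k))$ rows, whatever the matrix \cite[Ch.~10]{FR}.

\subsection{Previous Work on Fast Sensing Matrices}
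Bounds for randomly sampled rows of a Hadamard matrix were improved by Rudelson and Vershynin \cite{RV}, Haviv and Regev \cite{HR} and others. Burstein, Iosevich and Krause \cite{BIK} recently reached $O(k\log(2k)\log(2D/k))$ rows at fixed $\delta$. This matches the lower bound of B{\l}asiok et al.\ for the Walsh matrix \cite{BLLMR}, so no argument valid for all Hadamard matrices can do better.

More randomness can be added to the matrix. The bounds for random block diagonal matrices \cite{EYRW}, partial circulant matrices \cite{KMR} and hashed Fourier rows \cite{NPW} carry extra logarithms. Products of several randomized transforms reach the optimal count in restricted ranges of $k$ \cite{AR,Chiclana}. Such products are not sign matrices, however, and they provide no previews.

Among imaging designs, the dual-scale matrices of \cite{muvi} give previews at a single resolution. Guarantees for Walsh measurements of Haar-sparse images \cite{AAH,MBJ} use sampling densities that vary with scale, and do not concern sliding windows. Structurally random matrices \cite{DGNT} permute the pixels once, so the matrix remains a rearranged Walsh matrix when that is the underlying transform. We know of no earlier real Hadamard matrix whose row submatrices attain $O(k\log D)$ at polynomial sparsity, even with the previews left out.

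Several ingredients below are borrowed. The stencil and the re-binning of measurements come from \cite{stone}. Using different matrices in the branches of a Kronecker product is a standard way to make Hadamard matrices \cite{Dita}, and is related to random butterflies \cite{Parker}. Our rearrangements are a form of Owen's nested scrambling \cite{Owen}, and flatness in the Haar basis is familiar from noiselets \cite{CGM}. The main proof takes from \cite{BIK} the idea of correcting one approximation through all scales, charging the corrections to one potential, and replaying their record. Its use of the exponent $4/3$ is in the spirit of Ailon and Liberty \cite{AL}.

\section{Multi-Resolution Measurement Matrices: The Scrambled Transform}

\subsection{Addresses and Scrambles}
Label the four quadrants of a square by the group $V=\mathbb F_2^2$. An image of \emph{depth} $r$ is a function on $V^r$. The first digit of an address $p=(p_1,\dots,p_r)$ selects a quadrant, the second selects a quadrant of that quadrant, and so on. For $e\in V$, we write $v|_e$ for quadrant $e$ of $v$, an image of depth $r-1$. We also identify $V$ with $\{0,1,2,3\}$, and the time $t=\sum_it_i4^{i-1}$ with the word $(t_1,\dots,t_K)$. Thus $t\bmod 4^j$ is the prefix of $t$ of length $j$.

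A \emph{scramble} of depth $r$ assigns a shift $g_w\in V$ to each word $w$ of length $|w|<r$. It moves the pixel at $p$ to the address $\pi(p)$ given by
$$\pi(p)_i=p_i+g_{(p_1,\dots,p_{i-1})}.$$
The same formula permutes the words of each length below $r$, so a scramble can be truncated to any smaller depth. In a \emph{random} scramble the shifts are independent and uniform.

\subsection{A Scrambled Sum-To-One Transform}
Let $s(0)=-1$ and $s(e)=1$ for $e\ne0$. The matrix $(s(d+e))_{d,e\in V}$ is the STOne stencil. Its rows are orthogonal and each sums to $2$.

Choose a scramble $\Sigma_a$ of depth $K-|a|$ for each word $a$ with $|a|<K$. Define \emph{folding} operators $F_a$, from images of depth $K$ to images of depth $K-|a|$, by
\begin{equation}\label{eq:fold}
F_\emptyset v=v,\qquad F_{ad}\,v=\sum_{e\in V}s(d+e)\,(\Sigma_aF_av)|_e\quad(d\in V).
\end{equation}
After $K$ folds a single number remains, and we set $(Tv)(t)=F_tv$. In all probabilistic statements the $\Sigma_a$ are independent random scrambles.

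\begin{theorem}\label{thm:had}
For every choice of scrambles, $T$ has entries $\pm1$, and $N^{-1}T$ is an orthogonal matrix whose rows sum to one. Both $T$ and $T^T$ can be applied in $O(D\log D)$ operations.
\end{theorem}
\begin{IEEEproof}
A step of \eqref{eq:fold} sends a single pixel to plus or minus a single pixel, so the entries are $\pm1$. Orthogonality of the stencil gives $\sum_d\|F_{ad}v\|_2^2=4\|F_av\|_2^2$, and hence $\|Tv\|_2^2=D\|v\|_2^2$. A step doubles the value of a constant image, so each row of $T$ sums to $2^K=N$. Finally, $T$ is a product of $K$ layers, each consisting of a permutation and $D/4$ copies of the stencil.
\end{IEEEproof}

\subsection{Exact Previews}
Let $T_j$ be the transform of depth $j$ built from the scrambles $\Sigma_a$ with $|a|<j$, each truncated to depth $j-|a|$.

\begin{theorem}\label{thm:preview}
Let $n=2^j\le N$, and let $W$ be a set of times that meets every residue class modulo $n^2$. For every choice of scrambles, the unique least squares solution of \eqref{eq:preview} is
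$$u=\frac1{nN}\,T_j^T\hat b,$$
where $\hat b(a)$ is the average of the measurements taken at times congruent to $a$. If $W$ is a window of length $n^2$, then $N^{-1}T_WP_j$ is orthogonal.
\end{theorem}
\begin{IEEEproof}
The image $P_ju$ does not depend on the last $K-j$ digits. On such images, a scramble acts through its truncation and preserves this property. By induction, for $|a|=j$ the image $F_aP_ju$ is constant with value $(T_ju)(a)$. Each remaining fold doubles this value, so
$$(TP_ju)(t)=\frac Nn\,(T_ju)(t\bmod n^2).$$
The squared residual is therefore a sum over residue classes, and the term for class $a$ is minimized exactly when $(N/n)(T_ju)(a)=\hat b(a)$. Both claims follow from $T_j^TT_j=n^2I$.
\end{IEEEproof}

\section{Statistical Analysis of the Scrambled Preview}

How large can the error in a preview pixel be? To answer this we describe the transform in the Haar basis. At depth $r$, this orthonormal basis consists of the constant image $2^{-r}$ and the wavelets
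$$\psi_{w,\chi}(p)=2^{-(r-|w|)}\,\chi(p_{|w|+1})\,\mathbf 1[w\text{ is a prefix of }p],$$
where $|w|<r$ and $\chi$ is one of the three nontrivial characters of $V$.

From now on, fix either the Haar basis or the pixel basis, and use it at every depth. Norms $\|\cdot\|_p$ and sign vectors refer to coefficients in that basis. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

\begin{lemma}\label{lem:fold}
Each $F_a$ sends every basis vector to plus or minus a basis vector. In particular, the rows of $T$ are sign vectors. For $m=4^j\le D$,
\begin{equation}\label{eq:norms}
\|F_az\|_1\le\|z\|_1,\qquad \sum_{|a|=j}\|F_az\|_2^2=m\|z\|_2^2,\qquad \sum_{|a|=j}\|F_az\|_{4/3}^4\le m\|z\|_{4/3}^4 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The pixel basis was treated in Theorem \ref{thm:had}. A scramble fixes the constant and sends $\psi_{w,\chi}$ to $\chi(g_w)\psi_{\pi(w),\chi}$. The sum in \eqref{eq:fold} sends the normalized constant to the normalized constant. It sends $\psi_{\emptyset,\chi}$ to $-\chi(d)$ times the normalized constant, because $\sum_es(d+e)\chi(e)=-2\chi(d)$. It sends $\psi_{ew,\chi}$ to $s(d+e)\psi_{w,\chi}$.

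This proves the first claim and the $\ell_1$ bound. The $\ell_2$ identity follows from the proof of Theorem \ref{thm:had}. Both also hold for complex $z$, so the map $z\mapsto(F_az)_a$ has norm $1$ from $\ell_1$ to $\ell_\infty(\ell_1)$ and norm $\sqrt m$ from $\ell_2$ to $\ell_2(\ell_2)$. By the Riesz--Thorin theorem for mixed norms \cite{BP}, its norm between the midpoint spaces $\ell_{4/3}$ and $\ell_4(\ell_{4/3})$ is at most the geometric mean $m^{1/4}$.
\end{IEEEproof}

\begin{lemma}\label{lem:row}
Let $X$ be a specified row of a random transform of any depth. Let $y\ne0$ be a fixed image with constant Haar coefficient $y_0$, and put $f=\la X,y\ra$. Then $\E f=y_0$, $\E f^2=\|y\|_2^2$, and $\E e^{\lambda(f-y_0)}\le e^{3\lambda^2\|y\|_2^2/2}$ for all real $\lambda$. Moreover, for an absolute $c_0>0$,
\begin{align}
\E\exp\big(c_0f^2/\|y\|_2^2\big)&\le2,\label{eq:psi2}\\
\E\exp\big(c_0f^4/\|y\|_{4/3}^4\big)&\le2,\label{eq:psi4}\\
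\E\exp\big(\lambda(f^2-\|y\|_2^2)\big)&\le\exp\big(C\lambda^2\|y\|_2^4\big)\quad\text{if }|\lambda|\,\|y\|_2^2\le c_0.\label{eq:bern}
\end{align}
\end{lemma}
\begin{IEEEproof}
Depth zero is trivial. Otherwise, condition on all scrambles except $\Sigma_\emptyset$. Then $f=\la X',\Sigma_\emptyset y\ra$ for a fixed $X'$ whose Haar coefficients are $\pm1$ and whose constant coefficient is $1$. In Haar coordinates,
$$f=y_0+\sum_w\Delta_w,\qquad \Delta_w=\sum_\chi X'_{\pi(w),\chi}\,\chi(g_w)\,y_{w,\chi}.$$
Reveal the shifts in order of word length. The word $\pi(w)$ is known before $g_w$ is revealed. By orthogonality of characters, $\Delta_w$ is a martingale difference with conditional variance $\sum_\chi y_{w,\chi}^2$, and $\Delta_w^2\le3\sum_\chi y_{w,\chi}^2$. This gives the two moments, and Hoeffding's lemma gives the exponential bound. Since $|y_0|\le\|y\|_2$, the estimates \eqref{eq:psi2} and \eqref{eq:bern} are standard consequences \cite[Secs.~2.5, 2.7]{Versh}.

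For \eqref{eq:psi4}, let $\|y\|_{4/3}=1$ and $\lambda>0$. The coefficients of magnitude above $\lambda^{-3}$ have $\ell_1$ norm at most $\lambda$, so they contribute at most $\lambda$ to $|f|$. The others have $\ell_2$ norm at most $1/\lambda$. Thus \eqref{eq:psi2} gives $\Prob(|f|>2\lambda)\le2e^{-c_0\lambda^4}$. Integrate this tail bound and decrease $c_0$.
\end{IEEEproof}

A window of length $m=4^j$ contains exactly one time with each prefix $a\in V^j$. We call these prefixes \emph{bins}. The measurement of $z$ in bin $a$ is
\begin{equation}\label{eq:bin}
f_a(z)=\la X_a,F_az\ra,
\end{equation}
where $X_a$ is a specified row of the transform built from the scrambles whose index begins with $a$. The vectors $X_a$ are independent of each other and of the \emph{early} scrambles $\{\Sigma_w:|w|<j\}$. The early scrambles determine $T_j$ and all the $F_a$ with $|a|=j$.

\begin{theorem}\label{thm:stat}
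Fix an image $v$ and a resolution $n=2^j$. Let $\mu$ be the $n\times n$ image of patch means, and let $\nu=\|v-P_j\mu\|_2^2/D$ be the average patch variance. Let $u$ be the preview from a window of length $n^2$. Then each pixel $u(p)$ has mean $\mu(p)$ and variance $\nu$, and for $\lambda>0$,
$$\Prob\big(|u(p)-\mu(p)|>\lambda\sqrt\nu\big)\le2e^{-\lambda^2/6}.$$
With probability at least $1-1/D$, the bound $\max_p|u(p)-\mu(p)|\le5\sqrt{\nu\log D}$ holds for all resolutions and all such windows at once.
\end{theorem}
\begin{IEEEproof}
The residual $r=v-P_j\mu$ is a combination of wavelets with $|w|\ge j$, so $F_ar$ has constant coefficient zero for every bin $a$. By Theorem \ref{thm:preview},
$$u(p)-\mu(p)=\frac1{nN}\sum_aT_j(a,p)\la X_a,F_ar\ra .$$
Given the early scrambles, the terms are independent and centered, and $\sum_a\|F_ar\|_2^2=n^2N^2\nu$. Lemma \ref{lem:row} gives the variance and the tail bound. The last claim is a union bound over at most $4D^2/3$ choices of resolution, window and pixel.
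\end{IEEEproof}

No row order of the unscrambled matrix has the last property. If $v$ is one of its $\pm1$ rows, then $\nu\le1$ and $|\mu(p)|=n/N$, but every window containing that row gives $|u(p)|=N/n$.

\section{Restricted Isometry on Every Window}

\begin{theorem}\label{thm:rip}
There is an absolute constant $C$ such that, for each $0<\delta<1$, the following holds with probability at least $1-D^{-2}$. In both the Haar and pixel bases, for every $k\ge1$ and every window $W$ of length
$$M\ge C\delta^{-11}k\log D,$$
we have
$$\Big|\frac1M\|T_Wx\|_2^2-\|x\|_2^2\Big|\le\delta\|x\|_2^2\qquad\text{whenever }\|x\|_1\le\sqrt k\,\|x\|_2 .$$
In particular, $M^{-1/2}T_W$ has RIP of order $k$ and constant $\delta$.
\end{theorem}

\subsection{Motivation}
Write $\sigma_a(z)=\|F_az\|_2$ for any word $a$. Given the early scrambles, the measurements \eqref{eq:bin} are independent with second moments $\sigma_a(x)^2$, which sum exactly to $m\|x\|_2^2$. We must make this concentration uniform in $x$. We will approximate $x$ by vectors with short descriptions and take a union bound over the descriptions.

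The difficulty is that $x$ may put its energy into a few bins, and naming a bin costs $\log m$. We avoid most of that cost by grouping the bins into blocks of polylogarithmic size. Once a block has been named, its bins are cheap to name. A block that has not been named has scrambles independent of the current approximation, so the approximation is very unlikely to concentrate in any of its bins.

\subsection{Blocks and the Potential}
Put $q=6\log D$. Let $C_1$ be a large absolute constant, to be fixed in Section \ref{sec:finish}; until then, the constants $C$ do not depend on it. Let $0<\eps\le\min\{1/2,1/C_1\}$. Fix a window of length $m=4^j$ and a number $k\ge1$ with
\begin{equation}\label{eq:m}
qk\le\eps^{10}m,
\end{equation}
and let $\cB=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt k\}$. We will show that, with probability at least $1-4e^{-q}$,
\begin{equation}\label{eq:goal}
\Big|\sum_af_a(x)^2-m\|x\|_2^2\Big|\le C\eps m\qquad\text{for all }x\in\cB.
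\end{equation}

Let $\beta$ be the smaller of $m$ and the least power of four that is at least $q^2\eps^{-6}$. Put $L=m/\beta$ and $\Lambda^2=C_1q/\eps$. A \emph{block} is a word $G$ of length $\log_4L$, identified with the $\beta$ bins that begin with it. These choices give
\begin{equation}\label{eq:param}
\log(8\beta)\le C\sqrt q/\eps,\qquad qL\le\eps^5m,\qquad q\Lambda^2L\le C_1\eps^5m\ \text{ if }L>1 .
\end{equation}
By Lemma \ref{lem:fold}, $\sum_G\sigma_G(z)^2=L\|z\|_2^2$. Also, $\sigma_G(z)$, $\sigma_a(z)$ and $|\la\xi,F_az\ra|$ are at most $\|z\|_1$ for every sign vector $\xi$.

Define the potential
$$\Psi(z)=6q\|z\|_{1+1/q}^2+6\sqrt{qm}\,\|z\|_{4/3}^2 .$$
Since $\|x\|_{4/3}^2\le\|x\|_1\|x\|_2$, condition \eqref{eq:m} gives $\Psi(x)\le12\eps^5m$ on $\cB$.

\begin{lemma}\label{lem:gain}
If $z$ minimizes $\Psi$ on a convex set that contains $z'$, then
$$\Psi(z')-\Psi(z)\ge\|z'-z\|_1^2+\sqrt{qm}\,\|z'-z\|_{4/3}^2 .$$
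\end{lemma}
\begin{IEEEproof}
For $1<p\le2$, the uniform convexity inequality \cite{BCL} states that
$$\frac{\|z\|_p^2+\|z'\|_p^2}2\ge\Big\|\frac{z+z'}2\Big\|_p^2+\frac{p-1}4\|z'-z\|_p^2 .$$
Apply it to both terms of $\Psi$, and use $\Psi((z+z')/2)\ge\Psi(z)$. With $h=z'-z$, this gives $\Psi(z')-\Psi(z)\ge3\|h\|_{1+1/q}^2+\sqrt{qm}\|h\|_{4/3}^2$. Finally, $\|h\|_1\le D^{1/q}\|h\|_{1+1/q}=e^{1/6}\|h\|_{1+1/q}$.
\end{IEEEproof}

\subsection{Describing an Image}
The following procedure is used only in the proof. Given $x\in\cB$, it maintains a compact convex set $\cK$ containing $x$. The \emph{guess} $z$ is always the unique minimizer of $\Psi$ on the current $\cK$. To \emph{cut} by a condition on $y$ means to intersect $\cK$ with the set of $y$ satisfying it, where any $z$ in the condition is the guess before the cut. The \emph{gain} of a sequence of cuts is the resulting increase of $\Psi(z)$.

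Algorithm \ref{alg:refine} improves the guess on one block. Its random draws are fresh randomness, separate from the scrambles.

\begin{algorithm}[H]
\caption{Refining the Guess on a Block}\label{alg:refine}
\begin{algorithmic}[1]
\Function{refine}{$G,\tau$}
\While{some $a\in G$ has $\sigma_a(x-z)>\tau$}
\State Take the first such $a$, and write its position in $G$
\While{$\sigma_a(x-z)>\tau/2$}
\State Draw $\xi$ uniformly from the sign vectors with $\la\xi,F_a(x-z)\ra\ge\tau/4$
\State Write $\xi$, and cut by $\la\xi,F_a(y-z)\ra\ge\tau/4$
\EndWhile
\EndWhile
\State Cut by $\sigma_a(y-z)\le\tau$ for all $a\in G$
\EndFunction
\end{algorithmic}
\end{algorithm}

A Rademacher sum $S$ is symmetric and has $\E S^4\le3(\E S^2)^2$. The Paley--Zygmund inequality therefore shows that at least a fraction $3/32$ of the $2^{D/m}$ sign vectors qualify in line 5.

Each cut in line 6 moves the guess by at least $\tau/4$ in $\ell_1$. Each complete inner loop moves it by a vector $h$ with $\sigma_a(h)\ge\tau/2$, and $\sigma_a(h)^2\le\sqrt m\|h\|_{4/3}^2$ by \eqref{eq:norms}. By Lemma \ref{lem:gain}, a call with gain $\Delta$ writes at most
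\begin{equation}\label{eq:count}
16\Delta/\tau^2\ \text{ sign vectors}\qquad\text{and}\qquad4\Delta/(\sqrt q\,\tau^2)\ \text{ positions}.
\end{equation}
Every cut retains $x$, so $\Delta\le\Psi(x)$ and the call terminates. The last cut does not move the guess.

Algorithm \ref{alg:describe} works at the scales $\tau_i=2^{J-i}\eps$ for $0\le i\le J$, where $J$ is the least integer with $2^J\eps\ge\Lambda\sqrt k$. By \eqref{eq:m}, $1\le J\le K$. All blocks start \emph{closed}. Let $z^-$ and $z^+$ be the guesses before and after the call on $G$ in round $i$. A closed block is opened if any of the following holds:
\begin{itemize}
\item[] (O1) $\Psi(z^+)-\Psi(z^-)\ge q\tau_i^2$;
\item[] (O2) $L>1$ and $\sigma_G(x)>\tau_i/\Lambda$;
\item[] (O3) $\sigma_a(z^-)>\tau_i$ for some $a\in G$;
\item[] (O4) $i=J$.
\end{itemize}

\begin{algorithm}[H]
\caption{Describing $x\in\cB$}\label{alg:describe}
\begin{algorithmic}[1]
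\State $\cK\gets\cB$
\For{$i=0,\dots,J$}
\State If $L>1$, cut by $\sigma_G(y)\le2\tau_i/\Lambda$ for all closed blocks $G$
\For{each block $G$, in a fixed order}
\State $z^-\gets z$; \Call{refine}{$G,\tau_i$}; $z^+\gets z$
\If{$G$ is closed and none of (O1)--(O4) holds}
\State $h_G\gets z^+-z^-$, and undo the cuts of this call
\Else
\State If $G$ is closed, open it and set $U_G\gets\{a\in G:\sigma_a(h_G)>\tau_i\}$
\State List the unretired $a\in G$ for which $a\in U_G$, or $\sigma_a(z^+)>\tau_i/\eps$, or $i=J$
\For{each listed $a$, in a fixed order}
\State Retire $a$; $z_a\gets z$; $n_a\gets f_a(x-z_a)/\tau_i$, rounded toward zero
\State Cut by $n_af_a(y-z_a)\ge n_a^2\tau_i$
\EndFor
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

In round $0$ the guess stays at zero and no block opens, so $h_G$ is defined before it is used. The cut in line 3 retains $x$, by the choice of $\tau_0$ in round $0$ and by the earlier failure of (O2) in later rounds. The cut in line 13 retains $x$, and gains at least $n_a^2\tau_i^2$ by Lemma \ref{lem:gain}. The cuts that are not undone have total gain at most $\Psi(x)$.

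Every block opens once and every bin retires once. Let $\tau(G)$ and $\tau(a)$ be the scales at which this happens, and put
$$\Theta=q\sum_G\tau(G)^2 .$$
For $a\in G$, define $h_a=h_G$ if $a\in U_G$ and $h_a=0$ otherwise. Our approximation to $x$ in bin $a$ is $v_a=z_a-h_a$.

\begin{lemma}\label{lem:det}
In every run, for all blocks $G$ and bins $a$,
\begin{gather}
\sum_{a\in G}\|F_ah_G\|_{4/3}^4\le16q\tau(G)^4,\qquad|U_G|\le16q,\qquad\sum_{a\in G}\sigma_a(h_a)^2\le16q\tau(G)^2,\label{eq:exc}\\
\sigma_a(x-z_a)\le2\tau(a),\qquad\sigma_a(v_a)\le7\tau(a)/\eps,\label{eq:bounded}\\
\sum_a\tau(a)^2\le16\Theta+5\eps^2m.\label{eq:tausum}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\tau=\tau(G)$. The vector $h_G=z^+-z^-$ comes from an undone call at scale $2\tau$. Since (O1) failed there, Lemma \ref{lem:gain} gives $m\|h_G\|_{4/3}^4\le16q\tau^4$. The first bound in \eqref{eq:exc} follows from \eqref{eq:norms}. The other two follow because $\tau<\sigma_a(h_G)\le\|F_ah_G\|_{4/3}$ on $U_G$. Since (O3) also failed in that call,
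\begin{equation}\label{eq:side}
\sigma_a(x-h_G)\le\sigma_a(x-z^+)+\sigma_a(z^-)\le4\tau\qquad(a\in G).
\end{equation}

Both $x$ and $z_a$ satisfy the last cut of the call that precedes the retirement of $a$. This gives the first bound in \eqref{eq:bounded}. For the second there are three cases. If $a\in U_G$, then $\tau(a)=\tau$, and \eqref{eq:side} gives $\sigma_a(v_a)\le6\tau$. If $a\notin U_G$ retires in the round in which $G$ opens, then $\sigma_a(h_G)\le\tau$, so $\sigma_a(v_a)\le7\tau$. If $a$ retires later, it was left off the list at scale $2\tau(a)$. Then $\sigma_a(x)\le2\tau(a)/\eps+2\tau(a)$, and so $\sigma_a(v_a)\le6\tau(a)/\eps$.

In \eqref{eq:tausum}, the bins in the sets $U_G$ contribute at most $16\Theta$. A bin listed for the second reason in line 10 has $\sigma_a(x)\ge\tau(a)/(2\eps)$, so by \eqref{eq:norms} these bins contribute at most $4\eps^2m$. The bins of the last round contribute at most $\eps^2m$.
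\end{IEEEproof}

\subsection{Records and Their Prices}
We write down a run as follows. In round $i$, each block $G$ that reaches line 10 contributes a \emph{header}, then the symbols written by its call to \textsc{refine}, then a pair $(g,n_a)$ for each nonzero $n_a$. Here $g\ge1$ is the distance along the list from the previous nonzero value, or from the start. The header states $i$ and $G$, and carries a flag if $G$ has just opened with (O3) holding. If $G$ has just opened, we precede its contribution by a header of a third type, also stating $i$ and $G$, and by the symbols of its undone call in round $i-1$. The \emph{record} $\omega_i$ is the concatenation of the contributions of rounds $0,\dots,i$.

Give each symbol a weight and a price:
$$\begin{array}{l|cccc}
&\text{header}&\text{position}&\text{sign vector}&\text{pair }(g,n)\\\hline
\text{weight}&e^{-q}/8&1/(8\beta)&2^{-D/m}/8&1/(50g^2n^2)\\
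\text{price}&q+\log8&\log(8\beta)&5&\log(50g^2n^2)
\end{array}$$
For a string $\omega$, let $\Pi(\omega)$ be the product of the weights and $\ell(\omega)$ the sum of the prices. There are at most $3(K+1)D\le e^q$ headers, so each of the four kinds of symbol has total weight at most $1/8$. Hence $\sum_\omega\Pi(\omega)\le1$, the sum being over nonempty strings.

Now fix $x$ and the scrambles. The event $\omega_i=\omega$ prescribes the successive draws in each recorded call. Given the past, each draw takes a prescribed value with probability at most $\frac{32}32^{-D/m}$. Since $32/3\le e^5/8$,
\begin{equation}\label{eq:lik}
\Prob_{\rm run}(\omega_i=\omega)\le e^{\ell(\omega)}\Pi(\omega).
\end{equation}

Put $\ell_i=\ell(\omega_i)$. Let $\kappa_i$ be the number of blocks flagged in round $i$, let $A_i$ be the set of bins retired in round $i$, and let $U_i\subset A_i$ be the union of the $U_G$ over the blocks opened in round $i$. The next lemma is our union bound. It uses a change of measure of the kind familiar from PAC-Bayesian estimates \cite{McA}.

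\begin{lemma}\label{lem:union}
With probability at least $1-4e^{-q}$ over the scrambles, every $x\in\cB$ has a run in which, for all $i$,
\begin{align}
\Lambda^2\kappa_i&\le C\ell_i,\label{eq:A}\\
\sum_{a\in U_i}\frac{f_a(h_a)^4}{\|F_ah_a\|_{4/3}^4}&\le C(|U_i|+\ell_i),\label{eq:B}\\
\Big|\sum_{a\in A_i}\big(f_a(v_a)^2-\sigma_a(v_a)^2\big)\Big|&\le C\eps\sum_{a\in A_i}\sigma_a(v_a)^2+C\eps^{-3}\tau_i^2\ell_i.\label{eq:C}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix a string $\omega$ whose last header belongs to round $i$. We can \emph{replay} $\omega$ without knowing $x$. Run Algorithm \ref{alg:describe} through round $i$, reading from $\omega$ the openings, positions, sign vectors and integers $n_a$. Skip the undone calls. When a block opens, compute $h_G$ by executing its recorded undone call on a saved copy of the set $\cK$ from that block's turn in the previous round. Stop if the string is malformed, if a cut leaves an empty set, or if a bin about to retire has $\sigma_a(v_a)>7\tau(a)/\eps$. By Lemma \ref{lem:det}, the replay of a true record does not stop early and reproduces the run.

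We attach four nonnegative products to the replay, each with expectation at most $1$ over the scrambles. If the replay stops, the factors not yet reached are omitted.

\emph{Flagged blocks.} Suppose that the replay reaches a closed block $G$ that is flagged in round $i$. So far it has used only the scrambles indexed by words shorter than $G$, and those whose index begins with a previously opened block. The scrambles whose index begins with $G$ are independent of all these. If $L=1$, then $z^-=0$ and (O3) cannot hold. If $L>1$, line 3 ensures that $\sigma_G(z^-)\le2\tau_i/\Lambda$. For $a\in G$, the number $f_a(z^-)$ is a row of a fresh random transform applied to $F_Gz^-$. Also, $\sigma_a(z^-)^2$ is the average of $f_a(z^-)^2$ over $X_a$. Jensen's inequality and \eqref{eq:psi2} give, conditionally on the past,
$$\E\exp\Big(\frac{c_0\Lambda^2\sigma_a(z^-)^2}{4\tau_i^2}\Big)\le2 .$$
So (O3) has conditional probability at most $2\beta e^{-c_0\Lambda^2/4}$. For large $C_1$, this is at most $e^{-c_0\Lambda^2/8}$ by \eqref{eq:param}. The first product has the factor $e^{c_0\Lambda^2/8}\,\mathbf 1[\text{(O3) holds}]$ for each block flagged in round $i$.

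\emph{Retired bins.} Condition on the early scrambles. The replay then consults $X_a$ only from the cut in line 13 onward. The identity of the next bin $a$ to retire, and the vectors $h_a$ and $v_a$, depend only on the rows of bins retired before it. We may therefore apply Lemma \ref{lem:row} to $X_a$ conditionally on the past. The second product has the factors
$$\tfrac12\exp\big(c_0f_a(h_a)^4/\|F_ah_a\|_{4/3}^4\big),\qquad a\in U_i .$$
The third and fourth have the factors
$$\exp\Big(\pm\lambda\big(f_a(v_a)^2-\sigma_a(v_a)^2\big)-C\lambda^2\sigma_a(v_a)^4\Big),\qquad a\in A_i,$$
where $\lambda=c_0\eps^3/(49\tau_i^2)$, so that $\lambda\sigma_a(v_a)^2\le c_0\eps$. Each factor has conditional expectation at most $1$, by \eqref{eq:psi4} and \eqref{eq:bern}.

Let $Y(\omega)$ be the sum of the four products, with $Y(\omega)=0$ if $\omega$ has no header. Then $Z=\sum_\omega\Pi(\omega)Y(\omega)$ has expectation at most $4$, so $Z\le e^q$ with probability at least $1-4e^{-q}$. This event does not involve $x$. On it, \eqref{eq:lik} gives, for every $x\in\cB$,
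$$\E_{\rm run}\sum_ie^{-\ell_i}Y(\omega_i)\le Z\le e^q .$$
Here we used that a nonempty record determines its round. Choose a run for which the sum is at most $e^q$. If $\omega_i$ is empty, the three claims are trivial. Otherwise $\ell_i\ge q$, so each of the four products is at most $e^{2\ell_i}$. Taking logarithms gives \eqref{eq:A}--\eqref{eq:C}.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}\label{sec:finish}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rip}]
Work on the event of Lemma \ref{lem:union}. Fix $x\in\cB$ and the run that the lemma provides. We first bound the total price
$$\Gamma=\sum_i\tau_i^2\ell_i\le\frac43\sum_i\tau_i^2(\ell_i-\ell_{i-1}),\qquad\ell_{-1}=0 .$$
The sum on the right has four parts.
\begin{itemize}
\item An open block has at most two headers per round. The headers contribute at most $C\Theta$.
\item By \eqref{eq:param} and \eqref{eq:count}, a call at scale $\tau$ with gain $\Delta$ has price at most $C\Delta/(\eps\tau^2)$. The calls that are kept contribute at most $C\Psi(x)/\eps$.
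\item A recorded undone call failed (O1), so its price is at most $Cq/\eps$. These calls contribute at most $C\Theta/\eps$.
\item Since $\log g\le\eps^2g+2\log(1/\eps)$, a pair has price at most $Cn^2/\eps+2\eps^2g$. The gaps in a list add up to at most its length, and $\sum_an_a^2\tau(a)^2\le\Psi(x)$. The pairs contribute at most $C\Psi(x)/\eps+2\eps^2\sum_a\tau(a)^2$.
\end{itemize}
With \eqref{eq:tausum} and $\Psi(x)\le12\eps^5m$, we obtain
\begin{equation}\label{eq:G}
\Gamma\le C\Theta/\eps+C\eps^4m .
\end{equation}

Next, split $\Theta$ according to the reason for opening. The blocks satisfying (O1) contribute at most $\Psi(x)$. Those satisfying (O2) contribute at most $q\Lambda^2\sum_G\sigma_G(x)^2\le C_1\eps^5m$. Those satisfying (O3) contribute $q\sum_i\tau_i^2\kappa_i\le C\eps\Gamma/C_1$, by \eqref{eq:A}. Those satisfying (O4) contribute at most $qL\le\eps^5m$. Thus
\begin{equation}\label{eq:T}
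\Theta\le(13+C_1)\eps^5m+C\eps\Gamma/C_1 .
\end{equation}
We now fix $C_1$ large enough that the multiple of $\Gamma$ can be absorbed when \eqref{eq:T} is inserted in \eqref{eq:G}. This yields
$$\Gamma\le C\eps^4m,\qquad\Theta\le C\eps^5m,\qquad\sum_a\tau(a)^2\le C\eps^2m .$$

We turn to the approximation errors. At most $\ell_i/q$ blocks open in round $i$. By \eqref{eq:exc}, $|U_i|\le16\ell_i$ and $\sum_{a\in U_i}\|F_ah_a\|_{4/3}^4\le16\ell_i\tau_i^4$. The Cauchy--Schwarz inequality and \eqref{eq:B} then give $\sum_{a\in U_i}f_a(h_a)^2\le C\tau_i^2\ell_i$. Since $x-v_a=(x-z_a)+h_a$ and $|f_a(x-z_a)|\le(|n_a|+1)\tau(a)$, it follows that
\begin{align*}
\sum_af_a(x-v_a)^2&\le4\sum_a(n_a^2+1)\tau(a)^2+C\Gamma\le C\eps^2m,\\
\sum_a\sigma_a(x-v_a)^2&\le8\sum_a\tau(a)^2+32\Theta\le C\eps^2m .
\end{align*}
The second line and \eqref{eq:norms} show that $|\sum_a\sigma_a(v_a)^2-m\|x\|_2^2|\le C\eps m$. Summing \eqref{eq:C} over the rounds gives
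$$\Big|\sum_af_a(v_a)^2-\sum_a\sigma_a(v_a)^2\Big|\le C\eps m+C\eps^{-3}\Gamma\le C\eps m .$$
In particular $\sum_af_a(v_a)^2\le Cm$, so the first line gives $|\sum_af_a(x)^2-\sum_af_a(v_a)^2|\le C\eps m$. These three estimates prove \eqref{eq:goal}.

Finally, take $\eps$ to be a small absolute multiple of $\delta$. Apply \eqref{eq:goal} to both bases, all $D$ starting times, and all $m=4^j\le D$ for which $k_m=\eps^{10}m/q\ge1$, with $k_m$ in place of $k$. The total failure probability is at most $8KD\cdot D^{-6}\le D^{-2}$. Given a window of length $M\ge24\eps^{-11}k\log D$, let $m$ be the largest power of four not exceeding $\eps M$. Then $k\le k_m$. The window contains $\lfloor M/m\rfloor$ disjoint windows of length $m$, and one more suffices to cover it. For a unit vector $x$ with $\|x\|_1\le\sqrt k$, this gives
$$(M-m)(1-C\eps)\le\|T_Wx\|_2^2\le(M+m)(1+C\eps),$$
and the theorem follows because $m\le\eps M$.
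\end{IEEEproof}

\section{A Lower Bound for the Unscrambled Transform}

The gain in Theorem \ref{thm:rip} requires a change of matrix or of sampling rule. To see this, we use Theorem 3.1 of \cite{BLLMR}, which states the following. Let $k'<D'$ be powers of two with $\min\{k',D'/k'\}\ge(\log_2D')^{12}$. Keep each row of the Walsh matrix of order $D'$ independently with equal probability, so that the expected number of rows is at most $c'k'\log k'\log(D'/k')$, where $c'>0$ is a constant. Then, with probability $1-o(1)$, the kernel contains a nonzero $k'$-sparse vector.

\begin{theorem}\label{thm:lower}
For each $0<\alpha<1$ there is $c_\alpha>0$ with the following property. Let $k=\lceil D^\alpha\rceil$, and order the rows of the original STOne matrix by Algorithm 2 of \cite{stone}. For any fixed window of length at most $c_\alpha k\log^2D$, with probability $1-o(1)$ as $D\to\infty$, some nonzero image with at most $k$ Haar coefficients has all its measurements equal to zero.
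\end{theorem}
\begin{IEEEproof}
Enlarge the window to a length $m=4^j$ between $c_\alpha k\log^2D$ and $4c_\alpha k\log^2D$. Row $r\in V^K$ of the matrix has entries $\prod_ls(r_l+p_l)$. In the given order, digit $r_l$ of the row shown at time $t$ is the image of $t_l$ under a uniform random permutation, chosen independently for each prefix $(t_1,\dots,t_{l-1})$. So within the window, $(r_1,\dots,r_j)$ takes every value once, and the tails $(r_{j+1},\dots,r_K)$ attached to these values are independent and uniform.

Put $\eta=\min\{\alpha,1-\alpha\}/3$ and $D'=4^{K-1-j}=D^{1-\alpha-o(1)}$. Let $k'$ be the power of two in $[D^\eta,2D^\eta)$, and let $i$ be the largest integer with $4^ik'\le k$. For large $D$ we have $0\le i\le j$. Fix $\chi$. Given a $k'$-sparse vector $y$ on $V^{K-1-j}$, form the $k$-sparse image $\sum_{|w|=K-1}x_w\psi_{w,\chi}$ with
$$x_w=s(w_1)\cdots s(w_i)\;\mathbf 1[w_{i+1}=\dots=w_j=0]\;y(w_{j+1},\dots,w_{K-1}).$$
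By orthogonality of the stencil, its measurement by row $r$ vanishes unless $r_1=\dots=r_i=0$. For the remaining $m'=m/4^i\le16c_\alpha k'\log^2D$ rows, the measurement is
$$\pm4^i\sum_{w_{j+1},\dots,w_{K-1}}y(w_{j+1},\dots,w_{K-1})\prod_{l=j+1}^{K-1}s(r_l+w_l).$$
For $d=(d',d'')$ and $e=(e',e'')$ in $V$, we have $s(d+e)=-s(d)s(e)(-1)^{d'e''+d''e'}$. Up to row signs and fixed column signs, $y$ is therefore measured by $m'$ independent uniform rows of the Walsh matrix of order $D'$.

For large $D$, $\log k'\log(D'/k')\ge\eta^2\log^2D$. Take $c_\alpha=c'\eta^2/32$. A Bernoulli sample of expected size $c'k'\log k'\log(D'/k')\ge2m'$ then has at least $m'$ rows with probability $1-o(1)$. Both row sets are uniform given their sizes, so they can be coupled to make the Bernoulli sample contain ours on that event. The quoted theorem supplies $y$.
\end{IEEEproof}

\section{Applications}

In this section, $W$ is a window of length $M\ge Ck\log D$ and $\Phi=M^{-1/2}T_W$. The constant is chosen so that, on the event of Theorem \ref{thm:rip}, every such $\Phi$ has RIP of order $2k$ and constant $1/3$ in the Haar basis.

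\subsection{Previews with Spatially Varying Resolution}
A viewer often wants fine detail in a few regions that are identified only after the data arrive. A \emph{quadtree partition} $Q$ is obtained from the full square by repeatedly splitting a cell into its quadrants. Let the columns of $P_Q$ be the normalized indicators of the cells. The uniform grids of Theorem \ref{thm:preview} are special cases.

\begin{corollary}\label{cor:fov}
On the event of Theorem \ref{thm:rip}, $\Phi P_Q$ has condition number at most $\sqrt2$ for every such window and every quadtree partition with at most $k$ cells. Moreover, fix an image $v$, a window and $\lambda>0$, and let $u_Q$ be the least squares solution of $\Phi P_Qu=\Phi v$. With probability at least $1-D^{-2}-2e^{-c_0\lambda^2}$, all these partitions satisfy
$$\|v-P_Qu_Q\|_2\le(4+2\lambda)\min_u\|v-P_Qu\|_2 .$$
\end{corollary}
\begin{IEEEproof}
The range of $P_Q$ is spanned by the constant and by three wavelets for each split, so by at most $k$ Haar vectors. This proves the first claim.

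Let $r$ be $v$ with its $k$ largest Haar terms removed. By \eqref{eq:psi2} and convexity of the exponential, $\|\Phi r\|_2\le\lambda\|r\|_2$ except with probability $2e^{-c_0\lambda^2}$. Now let $e=v-P_QP_Q^Tv$ for any $Q$. Then $\|r\|_2\le\|e\|_2$ and $e-r$ is $2k$-sparse, so $\|\Phi e\|_2\le(\lambda+2\sqrt{4/3})\|e\|_2$. The vector $\Phi P_Q(u_Q-P_Q^Tv)$ is an orthogonal projection of $\Phi e$. Hence $\|u_Q-P_Q^Tv\|_2\le\sqrt{3/2}\,\|\Phi e\|_2\le(3+2\lambda)\|e\|_2$, and the triangle inequality finishes the proof.
\end{IEEEproof}

\subsection{Enhancement to Full Resolution}
Let $b=\Phi v+e$ with $\|e\|_2\le\rho$, and let $\hat v$ minimize the $\ell_1$ norm of the Haar coefficients subject to $\|\Phi\hat v-b\|_2\le\rho$. Cand\`es \cite{candes} showed that RIP of order $2k$ with constant below $\sqrt2-1$ implies
$$\|\hat v-v\|_2\le C\,\frac{\|v-v^{(k)}\|_1}{\sqrt k}+C\rho,$$
where $v^{(k)}$ keeps the $k$ largest Haar terms. With probability at least $1-D^{-2}$, one draw of the scrambles therefore gives this bound for every image, every $k$, and every window of length at least $Ck\log D$.

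\section{Conclusion}

Scrambling the branches of the STOne transform preserves its sign entries, its orthogonality, its fast algorithm and its exact previews. At every polynomial sparsity, it lowers the window length needed for uniform recovery from at least order $k\log^2D$ to the optimal order $k\log D$.

The new matrix is in general not symmetric, and its scrambles take $O(D\log D)$ bits to store. We have not optimized the power of $\delta$ or the absolute constants. For $k=D^{1-o(1)}$, our bound does not reach the general lower bound $k\log(D/k)$, and we leave open whether a sign matrix with exact previews can do so.

\end{document}
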